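# Kissing Numbers Limit Data-Dependent Robustness Bounds via Occupied Voronoi Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a robustness-based generalization bound can gain from data dependence when its partition is built from unlabeled data. Kawaguchi et al. (2022) replaced the number $K$ of cells by the number of cells occupied by the $n$ training points, and proposed using the Voronoi cells of $K$ unlabeled points. We prove that, for *every* distribution without distance ties, at least a constant times $\min\{K,n,\sqrt{Kn/\tau}\}$ of these cells are occupied, where $\tau$ is the strict kissing number of the space. The classical nearest-neighbor argument loses a factor $\tau$ where ours loses $\sqrt\tau$. We also find the smallest generalization gap that any robustness bound can certify with these cells. Both results are sharp up to constants for metric spaces, and up to a logarithm of $\tau$ in every finite-dimensional normed space. For Gaussian data we remove the dependence on dimension: when $K=n$, at least $n^{2\sqrt6-4-o(1)}$ cells are occupied on average, whatever the covariance, and this exponent is optimal.

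## 1 Introduction

Algorithmic robustness (Xu & Mannor, 2012) derives generalization from a local property of the learned hypothesis $\mathcal A_S$. Its loss $\ell$ should vary little within the cells of a partition of the sample space $\mathcal Z$.

**Definition 1.** Given a partition $\{\mathcal C_k\}_{k=1}^K$ of $\mathcal Z$, an algorithm $\mathcal A$ is *$(K,\epsilon(\cdot))$-robust* if $|\ell(\mathcal A_S,s)-\ell(\mathcal A_S,z)|\le\epsilon(S)$ whenever $S\in\mathcal Z^n$, $s\in S$, and $z$ lies in the cell of $s$.

Xu and Mannor bounded the generalization gap of such an algorithm by $\epsilon(S)+O(\sqrt{K/n})$. Kawaguchi et al. (2022) observed that the matching lower bounds concern only worst-case distributions. They replaced $K$, up to a factor $\ln K$, by the number $|\mathcal T_S|$ of occupied cells. For a fixed grid the gain can be enormous, because the data may sit in a single cell. They also proposed a partition that follows the distribution, namely the Voronoi cells of $K$ unlabeled points, and reported $|\mathcal T_S|\ll K$ on image datasets.

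For this partition, concentrating the distribution does not help by itself, since the unlabeled points concentrate with it. Every cell has expected mass $1/K$. Far fewer than $\min\{K,n\}$ cells can be occupied only if a few cells, called *hubs*, take nearly all of the mass. We ask how large the resulting gain is for the *most favorable* distribution.

Earlier work does not settle this question. Cohen et al. (2020) give an essentially tight empirical bound for a given partition, and Than et al. (2024) refine the term $\epsilon(S)$. Neither restricts the cell masses that can occur. For a fixed density, the rescaled Voronoi masses have a universal limit as $K\to\infty$ (Devroye et al., 2017), but our examples show that this convergence is far from uniform in the density. When the dimension tends to infinity first, hubs appear even for Gaussian data (Newman et al., 1983; Radovanović et al., 2010). The related entropy saving for random codebooks was studied by Kontoyiannis and Zamir (2006).

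To our knowledge, the best guarantees valid for all distributions come from Stone's lemma (Stone, 1977) and from degree bounds for nearest-neighbor graphs (Eppstein et al., 1997). For $K=n$ they give order $n/\tau$ occupied cells, where $\tau$ is the strict kissing number.

Our contributions are as follows.

1. In Section 3.1, we show that the correct order is $n/\sqrt\tau$. For all $K$ and $n$, we give lower bounds on the number of occupied cells and on the generalization gap, together with matching constructions.
2. In Section 3.2, we prove the dichotomy for random Voronoi masses behind these bounds. Its failure probability is $e^{-K/60}$, whatever the space and the distribution.
3. In Section 3.3, we find the optimal dimension-free exponents for Gaussian data with arbitrary covariance. Section 4 evaluates the results in examples.

## 2 Preliminaries

### 2.1 Notation

We write $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants. The space $(\mathcal Z,\rho)$ is a metric space with a $\sigma$-algebra for which $\rho$ is jointly measurable.

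A *star* with center $x$ is a family of points $y_1,\dots,y_t$ such that $\rho(y_i,y_j)>\rho(y_i,x)$ for all $i\ne j$. The *strict kissing number* $\tau$ is the largest size of a star, and we assume that it is finite.

In a normed space, $\tau$ is the largest number of unit vectors with pairwise distances greater than 1. Indeed, such vectors form a star around $0$. Conversely, let $r_iv_i$ and $r_jv_j$ belong to a star around $0$, with $v_i,v_j$ unit vectors and $r_i\le r_j$. Then
$$r_j<\|r_iv_i-r_jv_j\|\le r_i\|v_i-v_j\|+r_j-r_i,\tag{1}$$
so $\|v_i-v_j\|>1$.

A function $\psi:[0,\infty)\to[0,\infty)$ is *admissible* if it is concave and nondecreasing with $\psi(0)=0$. Such a function is subadditive, $\psi(u)/u$ is nonincreasing, and
$$\psi(p)\ge\psi(u)\min\{p/u,1\}\qquad(p\ge0,\ u>0).\tag{2}$$

### 2.2 Problem Setting and Background

A distribution $\mu$ is *tie-free* if $\rho(Y,X)\ne\rho(Y,X')$ almost surely for independent $X,X',Y\sim\mu$. Every distribution with a density on a finite-dimensional normed space is tie-free. Section 3.3.2 treats ties.

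Draw unlabeled *sites* $U=(\bar z_1,\dots,\bar z_K)$, with $K\ge2$, and a training set $S=(z_1,\dots,z_n)$, all independently from a tie-free $\mu$. The cell $\mathcal C_k$ consists of the points whose nearest site is $\bar z_k$, with ties going to the smaller index. Let $p_k=\mu(\mathcal C_k)$. The vector $(p_1,\dots,p_K)$ is exchangeable. Let $n_k$ be the number of training points in $\mathcal C_k$, and set
$$\mathcal T_S=\{k:n_k\ge1\},\qquad \Delta=\sum_{k=1}^K\Big(p_k-\frac{n_k}{n}\Big)_+ .$$
We omit labels, since splitting cells by label can only increase $|\mathcal T_S|$ and $\Delta$. Losses take values in $[0,1]$.

**Proposition 1** (Kawaguchi et al., 2022). *If $\mathcal A$ is $(K,\epsilon(\cdot))$-robust, then with probability at least $1-\delta$,*
$$\mathbb E_z\ell(\mathcal A_S,z)-\frac1n\sum_{i=1}^n\ell(\mathcal A_S,z_i)\le\epsilon(S)+(\sqrt2+1)\sqrt{\frac{|\mathcal T_S|\ln(2K/\delta)}n}+\frac{2|\mathcal T_S|\ln(2K/\delta)}n .$$

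The quantity $\Delta$ limits every improvement of Proposition 1. A $(K,0)$-robust algorithm has gap at most $\Delta$. Equality holds for the algorithm that returns the union of the cells with $p_k>n_k/n$, when the loss is the indicator of the returned set. Once $\mu$ and $U$ are fixed, this is a legitimate robust algorithm. Hence *any* remainder that is valid for all robust algorithms is at least $\Delta$ with probability at least $1-\delta$.

There is also an empirical upper bound on $\Delta$ without the factor $\ln K$.

**Proposition 2** (Cohen et al., 2020, Theorem 2.1). *With probability at least $1-\delta$,*
$$\Delta\le\frac1n\sum_k\sqrt{n_k}+3\sqrt{\frac{\ln(2/\delta)}{2n}} .$$

The classical nearest-neighbor argument gives the following lower bound.

**Proposition 3.** $\mathbb E|\mathcal T_S|\ge Kn/\big(\tau(K+n)\big)$.

To see this, pool the two samples. The nearest pooled neighbor of a training point is a site with probability $K/(K+n-1)$. The training points attached in this way to one site form a star, so there are at most $\tau|\mathcal T_S|$ of them in total.

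## 3 Main Theorems

This section states the results and explains the ideas. Complete proofs are in the appendices.

### 3.1 Algorithmic Robustness

For $\kappa\ge1$, define
$$T^*(\kappa)=\min\Big\{K,\ n,\ \sqrt{\frac{Kn}{\kappa}}\Big\},\qquad \Delta^*(\kappa)=\min\Big\{1,\ \Big(\frac K{\kappa n}\Big)^{1/3},\ \Big(\frac K{\sqrt\kappa\,n}\Big)^{1/2}\Big\}.$$

**Theorem 1.** *The following hold for every tie-free distribution, every $K\ge2$ and $n\ge1$, and every $\delta\in(0,1)$.*

*(a) With probability at least $1-2e^{-cT^*(\tau)}$,*
$$|\mathcal T_S|\ge c\,T^*(\tau).$$
*Moreover, $\mathbb E|\mathcal T_S|\ge c\,T^*(\tau)$.*

*(b) With probability at least $1-\delta-e^{-K/60}$,*
$$\Delta\ge c\,\Delta^*(\tau)-\sqrt{\ln(e/\delta)/n}.$$
*Moreover, $\mathbb E\Delta\ge c\,\Delta^*(\tau)-n^{-1/2}$.*

A minimax lower bound exhibits one hard distribution, and a data-dependent bound can escape it on easier ones. Theorem 1 cannot be escaped in this way, because it applies to each distribution. The next theorem shows that the gains it permits do occur.

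**Theorem 2.** *Let $K\ge2$, $n\ge1$ and $L=\ln(e\tau)$.*

*(a) In every finite-dimensional normed space, each of the following bounds holds for some distribution with a density:*
$$\mathbb E|\mathcal T_S|\le3\,T^*(\tau/L)+L,\qquad \mathbb E\Delta\le3\,\Delta^*(\tau/L)+\sqrt{L/n}.$$

*(b) For every integer $\tau\ge4$, there is a metric space with strict kissing number at most $\tau$ in which each of the following bounds holds for some tie-free distribution:*
$$\mathbb E|\mathcal T_S|\le7\,T^*(\tau)+L,\qquad \mathbb E\Delta\le7\,\Delta^*(\tau)+\sqrt{L/n}.$$

*Both bounds on $\mathbb E\Delta$ also hold for $\mathbb E\big[\frac1n\sum_k\sqrt{n_k}\big]$.*

By the last statement and Proposition 2, these rates can be certified from the training set alone.

### 3.2 Concentration Bounds for Voronoi Masses

Theorem 1 follows from a property of the sites that does not involve $S$. If heavy cells carry most of the mass, then a constant fraction of *all* cells must be moderately heavy.

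**Theorem 3.** *For every tie-free distribution and every $u>0$, with probability at least $1-e^{-K/60}$, at least one of the following holds:*
$$\sum_{k=1}^K\min\{p_k,u\}\ge\frac12,\qquad\qquad\Big|\Big\{k:p_k>\frac u{4\tau}\Big\}\Big|>\frac K{60}.$$
*On this event, every admissible $\psi$ satisfies*
$$\sum_{k=1}^K\psi(p_k)\ge\frac1{240}\min\Big\{\frac{\psi(u)}u,\ K\psi\Big(\frac u\tau\Big)\Big\}.\tag{3}$$

We apply (3) to
$$\psi_1(p)=\min\{1,np\},\qquad \psi_2(p)=\min\{p,\sqrt{p/n}\}.$$
These functions govern $|\mathcal T_S|$ and $\Delta$, respectively (Lemma 2).

### 3.3 Discussion and Extensions

#### 3.3.1 Proof Ideas and Challenges

Proposition 3 uses only a random split of a fixed pool of points, and such an argument cannot reach $n/\sqrt\tau$. Consider a pool of distant stars, each with $\tau$ outer points and $\lceil\log_2\tau\rceil$ points very close to its center. After a random split into halves, a star lacks a central site with probability at most $1/\tau$. Only $O(n\ln\tau/\tau)$ cells are then occupied on average.

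Our proof uses the mass of $\mu$ outside the sample. Suppose that $H$ hubs of mass about $1/H$ carry most of the distribution. A geometric lemma shows that a new site falling in the cell of a hub typically captures mass of order at least $1/(\tau H)$. The new site is exchangeable with the old ones, so this should be a lower bound for a typical cell. The light cells then receive at least about $Kn/(\tau H)$ training points, and
$$H+\frac{Kn}{\tau H}\ge2\sqrt{\frac{Kn}{\tau}}.$$

The difficulty in obtaining a high-probability statement is that one site can take mass from many cells, so that bounded differences are of little use. We instead add half of the sites one at a time and follow the total mass that they take from the other half. This quantity is monotone, even though the new sites also compete with each other.

#### 3.3.2 Distributions with Ties

Some assumption on ties is needed, since a point mass occupies one cell. With randomized tie-breaking (see Devroye et al., 1996), Theorems 1 and 3 cover every Borel distribution on a finite-dimensional normed space.

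Attach an independent uniform mark $\omega\in[0,1]$ to each point, and compare the pairs $(\|z-z'\|,|\omega-\omega'|)$ lexicographically. Our proofs use only that distances are symmetric, totally ordered, and smallest from a point to itself. They therefore apply unchanged.

In a marked star, at most two points share the location of the center. By the non-strict form of (1), the others have directions at mutual distance at least 1. Thus $\tau$ may be replaced by the ordinary kissing number plus two.

#### 3.3.3 Gaussian Data

In high dimension $\tau$ is very large, and Theorem 1 may give no information. For Gaussian data there is a limit that depends on neither the dimension nor the covariance. Define
$$J(\alpha)=\frac{(3-\alpha)^2}6,\qquad G_K(\psi)=\max_{0\le\alpha\le1}K^{1-\alpha^2/3}\,\psi\big(K^{-J(\alpha)}\big).$$

**Theorem 4.** *Let $\rho$ be the Euclidean distance on $\mathbb R^d$, and let $\psi$ be admissible.*

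*(a) If $\mu$ is a finite mixture of Gaussians with a common positive definite covariance and largest weight $w$, then*
$$\mathbb E\sum_k\psi(p_k)\ge w^2e^{-C\sqrt{\ln K}}\,G_K(\psi).$$

*(b) If $\mu=\mathcal N(0,I_d)$, $K\to\infty$ and $d/\ln K\to\infty$, then, uniformly in $\psi$,*
$$\mathbb E\sum_k\psi(p_k)\le K^{o(1)}G_K(\psi).$$

Thus, up to a factor $K^{o(1)}$, the isotropic Gaussian in high dimension is the most favorable Gaussian for all admissible functions at once.

## 4 Examples

### 4.1 Spaces and Distributions

**Example 1 (Fixed dimension).** We have
$$T^*(\tau)\ge\tau^{-1/2}\min\{K,n\},\qquad \Delta^*(\tau)\ge\tau^{-1/3}\min\{1,\sqrt{K/n}\}.$$
In a fixed space and for large $K$, no tie-free distribution therefore improves the rate of Xu and Mannor by more than a constant factor. If $K\ge\tau n$, then $\mathbb E\Delta\ge c-n^{-1/2}$ for every tie-free distribution. Using that much unlabeled data rules out a vanishing bound.

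**Example 2 (Normed spaces).** For $K=n\ge\tau$, Theorems 1 and 2 give
$$\frac c{\sqrt\tau}\le\inf_\mu\frac{\mathbb E|\mathcal T_S|}n\le4\sqrt{\frac{\ln(e\tau)}\tau},$$
where the infimum is over tie-free distributions.

For the maximum norm, $\tau=2^d$: the vertices of the cube form a star, and two unit vectors in one closed orthant are at distance at most 1. The smallest occupied fraction is then $2^{-d/2}$, up to a factor $O(\sqrt d)$.

For the Euclidean norm, the bound $\tau\le2^{(0.401+o(1))d}$ of Kabatiansky and Levenshtein (1978) gives an occupied fraction of at least $2^{-(0.2005+o(1))d}$. Finding the exact exponent is equivalent to finding the exponent of the strict kissing number.

**Example 3 (Gaussian data).** Let $n=K^\theta$ with $\theta>0$ fixed. We use the identity
$$\frac{\alpha^2}3+J(\alpha)=1+\frac{(1-\alpha)^2}2.\tag{4}$$
It shows that the exponent of $G_K(\psi_1)$ is the maximum over $\alpha\in[0,1]$ of $\min\{1-\alpha^2/3,\ \theta-(1-\alpha)^2/2\}$. The first term decreases and the second increases. By Theorem 4 and Lemma 2, the infimum of $\mathbb E|\mathcal T_S|$ over all dimensions and covariances is $K^{\gamma(\theta)+o(1)}$, where
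$$\gamma(\theta)=\begin{cases}\theta&\text{if }\theta\le2/3,\\ 2\sqrt{6\theta}-2-2\theta&\text{if }2/3\le\theta\le3/2,\\ 1&\text{if }\theta\ge3/2.\end{cases}$$
In particular, $\gamma(1)=2\sqrt6-4\approx0.899$.

For $\psi_2$ and $\theta\ge24/25$, the maximum is attained at $\alpha=3/5$. The infimum of $\mathbb E\Delta$ is then $\sqrt{K^{4/5+o(1)}/n}$. In this range, Gaussian data can improve the $K$ in the bound of Xu and Mannor to $K^{4/5}$, and no further.

### 4.2 Theoretical Comparisons

**Example 4 (Occupied cells versus cell counts).** Let $K=n$ be large in a fixed normed space. The remainder in Proposition 1 is at least $\sqrt{|\mathcal T_S|/n}$. Even with its logarithms removed, it is at least $c\tau^{-1/4}$ with high probability for every tie-free distribution.

Proposition 2 uses all the counts $n_k$, and it reaches order $(\ln\tau/\tau)^{1/3}$ on the distribution of Theorem 2. By Theorem 1, no robustness bound for these cells goes below order $\tau^{-1/3}$.

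## 5 Conclusion

For the Voronoi partition built from unlabeled data, the number of occupied cells can fall below $\min\{K,n\}$ by a factor of order at most $\sqrt\tau$. The generalization gap can fall below its worst-case rate by a factor of order at most $\tau^{1/3}$, apart from a term $n^{-1/2}$. For Gaussian data, the corresponding limits are explicit powers of the sample sizes.

There are three limitations. In normed spaces, the lower bounds involve $\tau$ while the constructions involve $\tau/\ln(e\tau)$, and we do not know which is correct for the Euclidean norm. The constructions match only when their main terms exceed the additive terms $L$ and $\sqrt{L/n}$. Finally, the results concern sites sampled from the data distribution, and do not cover optimized centers such as those of $k$-means.

## A Concentration Bounds for Voronoi Masses

### A.1 The Mass Captured by a New Site

The following lemma is a measure version of the greedy argument for Turán's theorem, in the spirit of Stone's lemma.

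**Lemma 1.** *Let $x\in\mathcal Z$, let $s>0$, and let $A$ be measurable. Suppose that*
$$\mu\{y'\in A:\rho(y',y)\le\rho(y',x)\}\le s\qquad\text{for every }y\in A.$$
*Then $\mu(A)\le\tau s$.*

*Proof.* Assume $\mu(A)>0$ and fix $\eta>0$. Draw $Y_1,\dots,Y_N$ independently from $\mu(\cdot\mid A)$. Say that $Y_i$ *captures* $Y_j$ if $\rho(Y_j,Y_i)\le\rho(Y_j,x)$. Each point captures itself.

Given $Y_i$, the other points are captured independently, each with probability at most $s/\mu(A)$. By Hoeffding's inequality and a union bound, for large $N$ there is an outcome in which every point captures at most $1+N(s/\mu(A)+\eta)$ points. Fix such an outcome.

Repeatedly select the remaining point closest to $x$, and delete all points that it captures. If $y$ is selected before $y'$, then
$$\rho(y,y')>\rho(y',x)\ge\rho(y,x).$$
The selected points thus form a star, and the process ends within $\tau$ steps. Hence $N\le\tau\big(1+N(s/\mu(A)+\eta)\big)$. Let $N\to\infty$ and then $\eta\to0$. ∎

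### A.2 Proof of Theorem 3

Put $s=u/\tau$, and call a cell *large* if $p_k>s/4$. Both alternatives fail exactly on the event
$$B=\Big\{\sum_k(p_k-u)_+>\tfrac12\ \text{ and at most }K/60\text{ cells are large}\Big\}.$$
Let $r=\lfloor K/2\rfloor\ge K/3$ and $m=K-r$. Let $B'$ be the event that $B$ holds and every large cell has index at most $m$.

*Step 1: symmetry.* Condition on $B$ and on the number $j\le K/60$ of large cells. By exchangeability, their indices form a uniformly random $j$-subset of $\{1,\dots,K\}$. This subset lies in $\{1,\dots,m\}$ with probability $\prod_{i=0}^{j-1}\frac{m-i}{K-i}\ge3^{-j}$. Therefore
$$\mathbb P(B)\le3^{K/60}\,\mathbb P(B').\tag{5}$$

*Step 2: adding one site.* For $m\le i\le K$ and $k\le m$, let $\mathcal C_k^i$ be the cell of $\bar z_k$ among the first $i$ sites. Let $\mathcal F_i$ be the $\sigma$-algebra generated by these sites. Define
$$W_i=\sum_{k\le m}\mu(\mathcal C_k^i),\qquad E_i=\sum_{k\le m}\big(\mu(\mathcal C_k^i)-u\big)_+ .$$
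Both sequences are nonincreasing, and $W_m=1$. Since $\mu$ is tie-free, $W_i-W_{i+1}=f_i(\bar z_{i+1})$ almost surely, where
$$f_i(y)=\sum_{k\le m}\mu\{y'\in\mathcal C_k^i:\rho(y',y)\le\rho(y',\bar z_k)\}.$$
For each $k\le m$, apply Lemma 1 with $x=\bar z_k$ and $A=\{y\in\mathcal C_k^i:f_i(y)\le s\}$. It gives $\mu(A)\le u$. Summing over $k$, we obtain
$$\mathbb P(W_i-W_{i+1}>s\mid\mathcal F_i)\ge E_i.\tag{6}$$

*Step 3: adding all remaining sites.* For $m\le i<K$, let $\xi_{i+1}$ be the indicator of the event that $W_i-W_{i+1}>s$ or $E_i\le1/2$. By (6), $\mathbb E[\xi_{i+1}\mid\mathcal F_i]\ge1/2$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\sum_{i>m}\xi_i\le r/4\Big)\le e^{-r/8}.$$

On $B'$, every cell with index above $m$ has mass at most $s/4<u$. Hence $E_K>1/2$, and so $E_i>1/2$ for all $i$. Consequently, on $B'$,
$$s\sum_{i>m}\xi_i\le W_m-W_K=\sum_{k>m}p_k\le\frac{rs}4 .$$
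Thus $\mathbb P(B')\le e^{-r/8}\le e^{-K/24}$. By (5), $\mathbb P(B)\le3^{K/60}e^{-K/24}\le e^{-K/60}$.

Finally, we prove (3) using (2). The first alternative gives $\sum_k\psi(p_k)\ge\psi(u)/(2u)$. The second gives $\sum_k\psi(p_k)\ge\frac K{60}\psi(s/4)\ge\frac K{240}\psi(s)$. ∎

## B Proof of Theorem 1

We first record standard binomial estimates. Berend and Kontorovich (2013) give sharper constants for the second one.

**Lemma 2.** *Let $\Psi_j=\sum_k\psi_j(p_k)$ for $j=1,2$. Then*
$$\tfrac12\Psi_1\le\mathbb E\big[|\mathcal T_S|\mid U\big]\le\Psi_1,\qquad \tfrac18\big(\Psi_2-n^{-1/2}\big)\le\mathbb E[\Delta\mid U]\le\Psi_2,$$
*and $\mathbb E\big[\frac1n\sum_k\sqrt{n_k}\mid U\big]\le\Psi_2$.*

*Proof.* Condition on $U$. The first claim follows from $\frac12\psi_1(p)\le1-(1-p)^n\le\psi_1(p)$. Both $\mathbb E(np_k-n_k)_+$ and $\mathbb E\sqrt{n_k}$ are at most $\min\{np_k,\sqrt{np_k}\}$, which gives the other upper bounds.

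Suppose $0<p_k\le1/2$. Put $Z=n_k-np_k$ and $\sigma^2=np_k(1-p_k)$. Since $\mathbb EZ^4\le\sigma^2+3\sigma^4$, Hölder's inequality yields
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{1+3\sigma^2}}\ge\frac n4\psi_2(p_k).$$
This cell contributes $\mathbb E|Z|/(2n)$ to the mean of $\Delta$. At most one cell has $p_k>1/2$, and it contributes at most $n^{-1/2}$ to $\Psi_2$. ∎

Next we balance the two terms of (3). For $\kappa\ge1$, set
$$t=\sqrt{\frac{Kn}\kappa},\qquad g=\min\Big\{\Big(\frac K{\kappa n}\Big)^{1/3},\Big(\frac K{\sqrt\kappa\,n}\Big)^{1/2}\Big\},\qquad u_1=\frac1t,\qquad u_2=\frac1{ng^2}.$$
Direct substitution gives
$$\frac{\psi_1(u_1)}{u_1}=\min\{n,t\},\qquad K\psi_1\Big(\frac{u_1}\kappa\Big)=\min\{K,t\},\tag{7}$$
$$\frac{\psi_2(u_2)}{u_2}=\min\{1,g\},\qquad K\psi_2\Big(\frac{u_2}\kappa\Big)=g\min\Big\{\frac K{\kappa ng^3},\frac K{\sqrt\kappa\,ng^2}\Big\}=g.\tag{8}$$

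*Proof of Theorem 1.* Take $\kappa=\tau$. By (3), (7) and (8), each of the events
$$\Psi_1\ge T^*(\tau)/240,\qquad\Psi_2\ge\Delta^*(\tau)/240$$
has probability at least $1-e^{-K/60}\ge1-e^{-1/30}$. Lemma 2 now gives both statements in expectation.

Given $U$, the indicators of the events $\{n_k\ge1\}$ are negatively associated, so their sum obeys the Chernoff bound (Dubhashi & Ranjan, 1998). Thus $|\mathcal T_S|$ falls below half of its conditional mean $M$ with probability at most $e^{-M/8}$. On the first event, $M\ge T^*(\tau)/480$. Since $T^*(\tau)\le K$, this proves (a).

Changing one training point changes $\Delta$ by at most $1/n$. By McDiarmid's inequality, $\Delta\ge\mathbb E[\Delta\mid U]-\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$. Part (b) follows from the second event, Lemma 2, and the inequality $\frac18+\sqrt{\ln(1/\delta)/2}\le\sqrt{\ln(e/\delta)}$. ∎

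## C Proof of Theorem 2

For admissible $\psi$, let $\phi(M)=M\psi(1/M)$ and $\phi(0)=0$. The function $\phi$ is also concave, nondecreasing and subadditive. By Jensen's inequality, any $M$ masses with sum at most 1 have $\psi$-values with sum at most $\phi(M)$.

### C.1 Normed Spaces

**Lemma 3.** *In a finite-dimensional normed space, for every $u>0$ there is a distribution with a density such that, for all admissible $\psi$,*
$$\mathbb E\sum_k\psi(p_k)\le\frac{\psi(u)}u+\phi(L)+2K\psi\Big(\frac{uL}\tau\Big).$$

*Proof.* Let $H=\lceil1/(uL)\rceil$. Then $1/u\le HL\le1/u+L$, and hence $\phi(HL)\le\psi(u)/u+\phi(L)$. If $HL\ge K$, any distribution works, because $\sum_k\psi(p_k)\le\phi(K)$. Assume $HL<K$.

Choose unit vectors $v_1,\dots,v_\tau$ and $\eta\in(0,1/4)$ with $\|v_i-v_j\|>1+4\eta$ for $i\ne j$. Choose centers $x_1,\dots,x_H$ at mutual distances at least 10. Cluster $h$ consists of a *hub*, which is the ball of radius $\eta$ around $x_h$, and $\tau$ *leaves*, which are the balls of radius $\eta$ around the points $x_h+v_i$.

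Give each hub mass $L/K$, and divide the remaining mass equally among the leaves. The distribution is uniform within each ball. Each leaf has mass at most $1/(H\tau)\le uL/\tau$.

Call a cluster *active* if its hub contains a site. A cluster is inactive with probability at most $e^{-L}\le1/\tau$. By the choice of $\eta$, a point of an active cluster has its nearest site in that cluster's hub or in its own leaf.

Write $p_k=p_k'+p_k''$ for the contributions of the active and inactive clusters. By subadditivity, it suffices to bound three sums.

- The expected number of sites in hubs is $HL$. By concavity of $\phi$, the sum of $\psi(p_k')$ over these sites has mean at most $\phi(HL)$.
- A site in a leaf has $p_k'\le uL/\tau$. These sites contribute at most $K\psi(uL/\tau)$.
- We have $\mathbb E\sum_kp_k''\le1/\tau$. Since $1/K\le u$, Jensen's inequality gives $\mathbb E\sum_k\psi(p_k'')\le K\psi\big(1/(K\tau)\big)\le K\psi(uL/\tau)$. ∎

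### C.2 A Metric Space without the Logarithmic Loss

The loss of $L$ above comes from ensuring that almost every hub contains a site. We avoid it by letting nearby hubs replace each other.

Given an integer $\tau\ge4$, let $m=\lfloor\tau/2\rfloor-1\ge\tau/5$. Let $\mathcal Z=[0,1]\times\{0,\dots,m\}$ with its usual Borel sets, and call $[0,1]\times\{i\}$ *line $i$*. For distinct points, set
$$\rho\big((v,i),(v',j)\big)=b_{ij}+|v-v'|.$$
Here $b_{00}=6$, $b_{0i}=b_{i0}=b_{ii}=8$ for $i\ge1$, and $b_{ij}=10$ otherwise. All nonzero distances lie in $[6,11]$, so $\rho$ is a metric.

Consider a star of size at least 2 with center $x=(v,i)$. None of its points equals $x$. Suppose that two of them, $y$ and $y'$, lie on the same line $j$ and on the same side of $v$, with $y'$ farther from $v$. Since $b_{jj}\le b_{ji}$, we get $\rho(y',y)\le\rho(y',x)$, a contradiction. Thus every star has at most $2(m+1)\le\tau$ points.

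**Lemma 4.** *In this space, for every $u>0$ there is a tie-free distribution such that, for all admissible $\psi$,*
$$\mathbb E\sum_k\psi(p_k)\le\frac{\psi(u)}u+\phi(L)+6K\psi\Big(\frac u\tau\Big).$$

*Proof.* Let $M=1/u+L$. As before, we may assume $M<K$. Give line $0$ mass $M/K$, and divide the rest equally among the other lines. The distribution is uniform on each line, so it is tie-free. The sites on line $0$ contribute at most $\phi(M)\le\psi(u)/u+\phi(L)$ in expectation.

Line $0$ contains no site with probability at most $e^{-M}\le1/\tau\le Ku/\tau$. When it contains a site, every point of line $0$ has its nearest site on line $0$. In that case, a point of line $i\ge1$ goes to the site with the closest first coordinate among the sites on lines $0$ and $i$.

The first coordinate of a site is independent of its line. So the probability that this closest site exists and lies on line $i$ is at most $(1/m)/(M/K)\le5Ku/\tau$.

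The cells of the sites outside line $0$ therefore have expected total mass at most $6Ku/\tau$. By Jensen's inequality, they contribute at most $K\psi(6u/\tau)\le6K\psi(u/\tau)$. ∎

*Proof of Theorem 2.* Use Lemma 3 with $\kappa=\tau/L$ and Lemma 4 with $\kappa=\tau$, taking $u=u_1$ or $u=u_2$. We have $\phi(L)\le L$ for $\psi_1$, and $\phi(L)\le\sqrt{L/n}$ for $\psi_2$. By (7) and (8),
$$\mathbb E\Psi_1\le3t+L,\qquad\mathbb E\Psi_2\le3g+\sqrt{L/n}$$
in case (a), and the same bounds hold with 7 in place of 3 in case (b). Combine these with the trivial bounds $|\mathcal T_S|\le\min\{K,n\}$ and $\Psi_2\le1$, and apply Lemma 2. ∎

## D Proof of Theorem 4

The lower bound uses a change of measure for a site $x$ and a test point $y$. The tilted law $\pi^*$ below is the one that describes a matching codeword in lossy source coding (Dembo & Kontoyiannis, 2002; Kontoyiannis & Zamir, 2006). To reach the lighter cells, we perturb it in a way that leaves the mean of the matching score unchanged.

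### D.1 One Coordinate

Let $P=\mathcal N(0,1)$ and $a\in(0,1)$. Put $h=(x-ay)/\sqrt{1-a}$ and
$$\Lambda_a(x,y)=\frac{x^2-h^2-\ln(1-a)}2=\frac{ay^2-\ln(1-a)}2-\frac{a(x-y)^2}{2(1-a)}.\tag{9}$$
Under the law $\pi^*$ with density $e^{\Lambda_a}$ relative to $P\otimes P$, the pair $(y,h)$ is standard Gaussian. Also, $\int e^{\Lambda_a(x,y)}\,dP(x)=1$ for every $y$. Define
$$R(a)=\tfrac12\big(a^2-a-\ln(1-a)\big)\ge\tfrac34a^2 .$$

**Lemma 5.** *For each $\alpha\in[0,1]$ there is a nondegenerate centered Gaussian law $\pi$ of $(x,y)$ with the following properties. Let $\pi_x$ be its $x$-marginal, and let $I=\ln(d\pi_x/dP)$ and $I'=\ln(d\pi/d\pi^*)$. Under $\pi$,*
$$\mathbb E\Lambda_a=R(a),\qquad\mathbb EI\le\frac{\alpha^2}3R(a),\qquad\mathbb EI'\le\frac{(1-\alpha)^2}2R(a),$$
$$\operatorname{Var}\Lambda_a+\operatorname{Var}I+\operatorname{Var}I'\le7R(a),\qquad a\operatorname{Var}y\le1 .$$

*Proof.* Let $q=a(1-a)$ and $m=1+(1-a)^2=a^2+2(1-a)$. Under $\pi$, let $(y,h)$ have covariance $\mathrm{Id}+(1-\alpha)D$, where
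$$D=q\begin{pmatrix}a/m&\sqrt{1-a}/m\\ \sqrt{1-a}/m&1\end{pmatrix}.$$
The entries of $D$ lie in $[0,q]$, so its eigenvalues lie in $[-q,2q]\subseteq[-a,1/2]$. With $z=1-a$,
$$\|D\|_F^2=q^2\Big(1+\frac1m\Big)=a^2z\Big(z+\frac z{1+z^2}\Big)\le\frac32a^2(1-a).\tag{10}$$

Let $v=(a,\sqrt{1-a})^\top$, so that $x=(y,h)\,v$. Then $\|v\|^2=1-q$ and $v^\top Dv=q$. Hence
$$\operatorname{Var}x=1-\alpha q,\qquad\operatorname{Var}h=1+(1-\alpha)q,$$
which gives $\mathbb E\Lambda_a=R(a)$. Moreover, $a\operatorname{Var}y\le a+a^2q/m\le1$.

Let $B$ be a symmetric matrix with eigenvalues $\beta_i\ge-a$. Under $\mathcal N(0,\mathrm{Id}+B)$, the log-likelihood ratio of this law relative to $\mathcal N(0,\mathrm{Id})$ has variance $\|B\|_F^2/2$ and mean
$$\frac12\sum_i\big(\beta_i-\ln(1+\beta_i)\big)\le\frac{\|B\|_F^2}{4(1-a)}.$$
Taking the scalar $B=-\alpha q$ gives $\mathbb EI\le\alpha^2a^2/4$ and $\operatorname{Var}I\le a^2/2$. Taking $B=(1-\alpha)D$ and using (10) gives $\mathbb EI'\le\frac38(1-\alpha)^2a^2$ and $\operatorname{Var}I'\le\frac34a^2$.

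Finally, $x^2-h^2$ is a quadratic form in $(y,h)$ whose matrix has squared Frobenius norm $a^2(m+1)\le3a^2$. The covariance of $(y,h)$ has operator norm at most $3/2$. Hence $\operatorname{Var}\Lambda_a\le\frac12\cdot\frac94\cdot3a^2$. The remaining claims now follow from $a^2\le\frac43R(a)$. ∎

### D.2 The Lower Bound

*Step 1: coordinates.* Translate the heaviest component to the origin, diagonalize the covariance, and rescale the coordinates. The components become $\mathcal N(\xi,I_d)$, and the distance becomes
$$\rho(x,y)^2=\sum_j\lambda_j(x_j-y_j)^2,\qquad\lambda_j>0.$$
In these coordinates, $P^{\otimes d}\le\mu/w$.

For $s>0$, let $a_j=s\lambda_j/(1+s\lambda_j)$ and $A=\sum_jR(a_j)$. As $s$ varies, $A$ takes every positive value. Choose $s$ so that
$$A-r=\ln(4K),\qquad\text{where }r=8\sqrt A.$$
Then $r=O(\sqrt{\ln K})$ and $A=\ln K+O(\sqrt{\ln K})$, with absolute constants.

Fix $\alpha\in[0,1]$. Let $\pi$ be the product of the laws from Lemma 5, and let $\Lambda$, $I$ and $I'$ denote the corresponding sums over coordinates. By (9), $\Lambda(x,y)$ equals a function of $y$ minus $\frac s2\rho(x,y)^2$. The nearest site to $y$ therefore maximizes $\Lambda(\cdot,y)$.

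*Step 2: a likely event under the new law.* Under $\mathbb P$, let the test point $Y\sim\mu$ be independent of the sites. Under $\mathbb Q$, let $(\bar z_1,Y)\sim\pi$, and draw the other sites independently from $\mu$.

For each component, (9) gives
$$\int e^{\Lambda(x+\xi,y)}\,dP^{\otimes d}(x)=\exp\sum_j\Big(a_j\xi_jy_j-\frac{a_j\xi_j^2}2\Big).$$
At $y=Y$, the $\mathbb Q$-mean of this expression is $\exp\big(\frac12\sum_ja_j\xi_j^2(a_j\operatorname{Var}Y_j-1)\big)\le1$. Thus $\mathbb E_{\mathbb Q}e^{\Lambda(\bar z_k,Y)}\le1$ for $k\ge2$. By Markov's inequality, the $\mathbb Q$-probability that $\Lambda(\bar z_k,Y)\ge A-r$ for some $k\ge2$ is at most $Ke^{-(A-r)}=1/4$.

By Lemma 5 and Chebyshev's inequality, the pair $(\bar z_1,Y)$ satisfies
$$|\Lambda-A|\le r,\qquad I\le\frac{\alpha^2}3A+r,\qquad I'\le\frac{(1-\alpha)^2}2A+r\tag{11}$$
with $\mathbb Q$-probability at least $1-7/64$. Let $\mathcal E$ be the event that (11) holds and $Y\in\mathcal C_1$. The two estimates give $\mathbb Q(\mathcal E)\ge1/2$.

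*Step 3: returning to the true law.* The density of $\mathbb Q$ relative to $\mathbb P$ is at most $w^{-2}e^{\Lambda+I'}$. For the sites alone, it is at most $w^{-1}e^{I}$. The mass $p_1$ depends only on the sites, and $\mathbb P(Y\in\mathcal C_1\mid U)=p_1$.

Let $u=K^{-J(\alpha)}$. Splitting $\mathcal E$ according to whether $p_1>u$, we obtain
$$\frac12\le w^{-1}e^{\alpha^2A/3+r}\,\mathbb P(p_1>u)+w^{-2}e^{(1+(1-\alpha)^2/2)A+2r}\,\mathbb E\big[p_1\mathbf 1\{p_1\le u\}\big].$$
By (4), the right-hand side is at most
$$w^{-2}e^{C\sqrt{\ln K}}K^{\alpha^2/3}\,\mathbb E\min\{p_1/u,1\}.$$
By (2) and exchangeability, $\mathbb E\sum_k\psi(p_k)\ge K\psi(u)\,\mathbb E\min\{p_1/u,1\}$. Combining the two bounds and maximizing over $\alpha$ proves (a). ∎

### D.3 The Upper Bound

We use two facts about chi-squared variables.

- For all $t\ge0$, $\mathbb P(d-\chi_d^2\ge t)\le e^{-t^2/(4d)}$ (Laurent & Massart, 2000, Lemma 1).
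- If $t/\sqrt d\to\infty$ and $t/d\to0$, this probability equals $e^{-(1+o(1))t^2/(4d)}$ (Dembo & Zeitouni, 1998, Theorem 3.7.1).

Fix $\eta\in(0,1)$, and let $Y\sim\mathcal N(0,I_d)$ be independent of the sites. Set
$$b=2\sqrt{\frac{d\ln K}3},\qquad\alpha(x)=\frac{d-\|x\|^2}b,\qquad V(x,y)=\alpha(x)+\frac{2\langle x,y\rangle}b .$$
The nearest site to $y$ maximizes $V(\cdot,y)$. All estimates below hold for sufficiently large $K$.

*Step 1: almost every test point has a site with a high score.* Fix $y$ with $\|y\|\ge(1-\eta/8)\sqrt d$. Write a site as $X=gy/\|y\|+X_\perp$ with $X_\perp\perp y$, and let $g_0=(1-\eta/4)b/\sqrt d$. The events
$$d-\|X_\perp\|^2\ge b,\qquad g_0\le g\le g_0+1$$
are independent. Their probabilities are $K^{-1/3+o(1)}$ and $K^{-\frac23(1-\eta/4)^2+o(1)}$, so both occur with probability at least $K^{-1+\eta/4}$. When they do,
$$V(X,y)\ge1-\frac{(g_0+1)^2}b+2\Big(1-\frac\eta4\Big)\Big(1-\frac\eta8\Big)\ge3-\eta,$$
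because $g_0^2=O(\ln K)=o(b)$. Consequently,
$$\mathbb P\Big(\max_kV(\bar z_k,Y)<3-\eta\Big)\le e^{-K^{\eta/4}}+e^{-c\eta^2d}\le\frac1K.$$

Let $f(x)=\mathbb P(V(x,Y)\ge3-\eta)$. The last display shows that $p_k\le f(\bar z_k)+p_k''$ for nonnegative $p_k''$ with $\mathbb E\sum_kp_k''\le1/K$. By Jensen's inequality,
$$\mathbb E\sum_k\psi(p_k'')\le K\psi(K^{-2})\le G_K(\psi).\tag{12}$$

*Step 2: the norm of a site bounds its cell.* The variable $2\langle x,Y\rangle/b$ is centered Gaussian with variance $3\|x\|^2/(d\ln K)$, and $\|x\|^2/d=1-\alpha(x)b/d$.

If $\alpha(x)\ge0$, the Gaussian tail bound gives $f(x)\le K^{-(3-\eta-\alpha(x))_+^2/6}$. If $\alpha(x)<0$, it gives $f(x)\le K^{-(3-\eta)^2/6}$, because $b/d\le2/3$ and
$$(3-\eta+|\alpha|)^2\ge(3-\eta)^2\big(1+\tfrac23|\alpha|\big).$$

Let $\bar\alpha(x)$ be $\alpha(x)$ clipped to $[0,3]$ and rounded down to a multiple of $\eta$. In both cases, $f(x)\le K^{2\eta-J(\bar\alpha(x))}$. The first chi-squared bound gives $\mathbb P(\bar\alpha(\bar z_1)=\alpha)\le K^{-\alpha^2/3}$. Hence
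$$\mathbb E\sum_k\psi\big(f(\bar z_k)\big)\le K^{2\eta}\sum_{\alpha\in\eta\mathbb Z\cap[0,3]}K^{1-\alpha^2/3}\,\psi\big(K^{-J(\alpha)}\big).$$

Each term with $\alpha\le1$ is at most $G_K(\psi)$. For $\alpha>1$, concavity gives $\psi(K^{-J(\alpha)})\le K^{2/3-J(\alpha)}\psi(K^{-2/3})$. By (4), such a term is at most $K^{2/3}\psi(K^{-2/3})\le G_K(\psi)$. Together with (12),
$$\mathbb E\sum_k\psi(p_k)\le(2+3/\eta)\,K^{2\eta}\,G_K(\psi).$$
The required size of $K$ does not depend on $\psi$, and $\eta$ is arbitrary. This proves (b). ∎
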